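# Second-order variational sets and converses of higher-order optimality conditions for proper efficiency in set-valued vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Khanh and Tuan gave necessary conditions of every order for local Henig-proper efficiency in terms of variational sets. We prove converses for cones with nonempty interiors, without convexity or continuity of the data. In normed spaces, one second-order condition is the strongest necessary condition that the variational sets of the profile mapping can express. For a finite-dimensional objective space and a pointed ordering cone it is also sufficient, provided feasible pairs can be approximated by strictly feasible ones. If the decision space is also separable, this proviso holds for all right-hand sides outside countably many Lipschitz hypersurfaces. The order two, the size of this exceptional set and, among Banach spaces, the finite dimension cannot be improved. In the same setting, with $p\ge2$ locally bounded objectives and a $q$-dimensional constraint, the exceptional set for the condition of type 1 and order $m\ge2$ has Hausdorff dimension at most $q-1+\min\{1,p/m\}$. This bound is attained.

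**Key words** Variational sets · Necessary and sufficient optimality conditions · Set-valued vector optimization · Henig-proper efficiency · Hausdorff dimension

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31 · 90C46

## 1 Introduction

Higher-order optimality conditions are meant to narrow the gap between necessity and sufficiency left by first-order ones. For nonsmooth problems they have been built on higher-order tangent sets (Penot 2017; Gorokhovik 2022) and on many kinds of derivatives. Khanh and Tuan (2008a, b) replaced derivatives by the variational sets $V^m$ (type 1) and $W^m$ (type 2), in which the variable may approach the reference point in any manner. The main theorem of Khanh and Tuan (2008b), recalled below as Theorem A, gives a necessary condition of each order for local Henig-proper efficiency. Its sufficient counterpart assumes generalized convexity and excludes a larger cone.

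Calculus rules for variational sets followed in Anh et al. (2011). Conditions free of convexity were obtained with radial sets and derivatives (Anh and Khanh 2014; see also Tang and Yu 2024), which use the whole graph and concern global solutions. Multiplier rules with envelope-like effects appear in Khanh and Tung (2016, 2018). The first of these papers also gives nonconvex sufficient conditions, for firm minimizers. To our knowledge, it has not been determined how much the variational sets say about local proper efficiency of arbitrary data, or which order is needed.

Our first aim is to answer this question. We single out one second-order condition, (N). It holds if and only if the pair is properly efficient for some problem with the same variational sets of all orders (Theorem 1). Hence it implies every necessary condition that is stated through these sets and is valid for all data. For finitely many objectives, a pointed ordering cone and a Slater-type density assumption, (N) characterizes local Henig-proper efficiency (Theorem 2). This characterization fails in every infinite-dimensional Banach objective space, for every ordering cone that admits a dilating cone (Theorem 3).

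Our second aim is to measure how often the converses can fail. Genericity of constraint qualifications with respect to the right-hand side is known for smooth data (Spingarn and Rockafellar 1979) and semialgebraic data (Bolte et al. 2018). For arbitrary data on a separable space, with finitely many objectives, we find the exact size of the exceptional set for (N) (Theorem 4). Theorem 5 does the same for the conditions of type 1, when the objective is locally bounded and the constraint is finite-dimensional.

Section 2 contains a formula for second-order variational sets. The optimality conditions are proved in Section 3, together with examples comparing them with the earlier ones.

In what follows $X,Y,Z$ are nonzero real normed spaces, and $C\subseteq Y$, $D\subseteq Z$ are closed convex cones with nonempty interiors. We write $B_Y$ for the closed unit ball, $C^*$ for the positive polar cone, and $Q(u)=\operatorname{cone}(Q+u)$ for a convex cone $Q$. We fix $e\in C$ and $d\in D$ with
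$$e+B_Y\subseteq C,\qquad d+B_Z\subseteq D.$$
Thus $\|y\|e\pm y\in C$ for all $y\in Y$. A *dilating cone* is a pointed convex cone $H\ni0$ with $C\setminus\{0\}\subseteq\operatorname{int}H$. Pointedness gives $0\notin\operatorname{int}H$.

## 2 Second-order variational sets

We use the sequential form of the definitions.

**Definition 1** (Khanh and Tuan 2008b) *Let $\Phi$ be a set-valued mapping from $X$ to a normed space. Then $w_m\in W^m(\Phi,x_0,w_0,w_1,\dots,w_{m-1})$ if there are $x_n\to x_0$, $\omega_n\in\Phi(x_n)$, $t_n\to0^+$ and $r_n>0$ such that*
$$r_n(\omega_n-w_0)=w_1+t_nw_2+\dots+t_n^{m-1}w_m+o(t_n^{m-1}).\tag{1}$$
*If this is possible with $r_n=1/t_n$, then $w_m\in V^m(\Phi,x_0,w_0,w_1,\dots,w_{m-1})$.*

We use these formulas also when $w_0\notin\Phi(x_0)$.

Let $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$. The profile mapping, the feasible set and the strictly feasible set are
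$$M(x)=(F(x)+C)\times(G(x)+D),$$
$$A=\{x\in S\mid G(x)\cap-D\ne\emptyset\},\qquad A^\circ=\{x\in S\mid G(x)\cap-\operatorname{int}D\neq\emptyset\}.$$
Fix a *feasible pair*, that is, $x_0\in A$ and $y_0\in F(x_0)$. Then $(y_0,0)\in M(x_0)$, whether or not $0\in G(x_0)$. Taking this as the base point, we put
$$K=\{u\in Y\mid W^2(M,x_0,(y_0,0),(u,0))\cap(Y\times-\operatorname{int}D)\neq\emptyset\}.$$

Let $L$ be the set of all limits of sequences $r_n(y_n-y_0)$, where $r_n>0$, $x_n\in A^\circ$, $x_n\to x_0$ and $y_n\in F(x_n)+C$. As an upper limit of sets, $L$ is closed. It may be empty.

**Proposition 1** *One has $L+\operatorname{int}C\subseteq K\subseteq L$. Hence $\operatorname{cl}K=L$.*

*Proof* Let $u\in K$. There are sequences as in (1), with $(y_n,z_n)\in M(x_n)$, such that
$$r_n(y_n-y_0,z_n)=(u,0)+t_n(y,z)+o(t_n),\qquad z\in-\operatorname{int}D.$$
For large $n$ we have $z_n\in-\operatorname{int}D$, and so $x_n\in A^\circ$. Since $r_n(y_n-y_0)\to u$, we get $u\in L$.

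Now let $u\in L$, with sequences $x_n,y_n,r_n$, and let $c\in\operatorname{int}C$. For large $n$ we have $u+c-r_n(y_n-y_0)\in C$, so that
$$y_n':=y_0+(u+c)/r_n\in F(x_n)+C.$$
As $x_n\in A^\circ$, the set $G(x_n)+D$ is a neighborhood of $0$. Choose $t_n\in(0,1/n)$ such that it contains $z_n':=-(t_n/r_n)d$. Then
$$r_n(y_n'-y_0,z_n')=(u+c,0)+t_n(0,-d),$$
which shows that $u+c\in K$. □

## 3 Optimality conditions for local proper efficiency

We study the problem
$$\text{(P)}\qquad\min F(x)\quad\text{s.t.}\quad x\in S,\ \ G(x)\cap-D\ne\emptyset .$$

**Definition 2** (Henig 1982) *A feasible pair $(x_0,y_0)$ is locally Henig-properly efficient if there are a neighborhood $U$ of $x_0$ and a dilating cone $H$ with*
$$(F(A\cap U)-y_0)\cap-H=\{0\}.\tag{2}$$

We recall the known necessary condition in the form that its proof establishes.

**Theorem A** (Khanh and Tuan 2008b, Theorem 1) *Let (2) hold and let $z_0\in G(x_0)\cap-D$. Then $V^1(M,x_0,(y_0,z_0))$ does not meet $-\operatorname{int}(\operatorname{cl}H\times D(z_0))$. Moreover, let $m\ge2$ and*
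$$u_1\in-\operatorname{cl}H,\qquad u_2,\dots,u_{m-1}\in-(\operatorname{cl}H)(u_1),\qquad v_1,\dots,v_{m-1}\in-D(z_0).$$
*Then*
$$V^m(M,x_0,(y_0,z_0),(u_1,v_1),\dots,(u_{m-1},v_{m-1}))\cap-\operatorname{int}\big((\operatorname{cl}H)(u_1)\times D(z_0)\big)=\emptyset .$$

Theorem 2 of that paper is the analogue for $W^m$, with $D(z_0)$ replaced by $D$ at the first order and by $D(v_1)$ afterwards.

The original statements let the intermediate directions range over the boundaries of these cones, which need not be closed. We read both theorems with the directions in the cones themselves. The next example shows why.

*Example 1* Let $S=X=Y=\mathbb R$, $C=H=\mathbb R_+$ and $D=\{z\in\mathbb R^3\mid z_3\ge(z_1^2+z_2^2)^{1/2}\}$. Put
$$F(x)=\{-x^2\},\qquad G(x)=\{-(2x,1,1+x^2)\}.$$
Feasibility means $x^4\ge2x^2$. So $x_0=0$ is isolated in $A$, and (2) holds with $y_0=0$. Here $z_0=-(0,1,1)$ and $\operatorname{cl}D(z_0)=\{z\mid z_3\ge z_2\}$. The direction $(0,-(2,0,0))$ lies in $V^1$ and in $-\operatorname{bd}(H\times D(z_0))$. Yet the corresponding set $V^2$ contains $(-1,-(0,0,1))$, which belongs to $-\operatorname{int}(H\times D(z_0))$.

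### 3.1 The strongest necessary condition

Consider the following condition.

**(N)** *There is a dilating cone $H$ such that*
$$W^2(M,x_0,(y_0,0),(u,0))\cap(Y\times-\operatorname{int}D)=\emptyset\quad\text{for all }u\in-\operatorname{int}H.$$

By Proposition 1, the displayed requirement is equivalent to $L\cap-\operatorname{int}H=\emptyset$.

**Definition 3** *Let* (P′) *be a problem with the same spaces and cones, with data $S',F',G'$ and profile mapping $M'$. It is variationally equivalent to* (P) *at $(x_0,y_0)$ if $y_0\in F'(x_0)$, $G'(x_0)=G(x_0)$, and $M$ and $M'$ have the same variational sets at $(x_0,(y_0,z_0))$ for every $z_0\in G(x_0)+D$. This is required for both types, all orders and all directions.*

For the main result we need to shrink a dilating cone.

**Lemma 1** *For every dilating cone $H$ there is a closed dilating cone $H'$ with $H'\setminus\{0\}\subseteq\operatorname{int}H$.*

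*Proof* The function $\delta(y)=\operatorname{dist}(y,Y\setminus H)$ is 1-Lipschitz and positively homogeneous. It is positive on $C\setminus\{0\}$, and it is superadditive on $C$ because $H+H\subseteq H$. Hence
$$Q=\{y\mid\|y-c\|\le\delta(c)/2\text{ for some }c\in C\}$$
is a convex cone with $C\setminus\{0\}\subseteq\operatorname{int}Q$. Put $H'=\operatorname{cl}Q$.

Let $y_n\to y\ne0$ and $\|y_n-c_n\|\le\delta(c_n)/2$, with $c_n\in C$. Then $\delta(y_n)\ge\delta(c_n)/2$. If $\delta(y)=0$, then $\delta(c_n)\to0$ and $c_n\to y$. This gives $y\in C\setminus\{0\}$, contradicting $\delta(y)=0$. Thus $y\in\operatorname{int}H$. In particular $H'\subseteq H$, so $H'$ is pointed. □

**Theorem 1** *Let $(x_0,y_0)$ be a feasible pair of* (P).

(a) *If (2) holds, then* (N) *holds with the same cone $H$.*

(b) *Condition* (N) *holds if and only if $(x_0,y_0)$ is locally Henig-properly efficient for some problem that is variationally equivalent to* (P) *at $(x_0,y_0)$.*

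*Proof* (a) A point of $L\cap-\operatorname{int}H$ gives feasible points $x_n\to x_0$ for which $F(x_n)+C$ meets $y_0-\operatorname{int}H$. Then $F(x_n)$ meets this set too, contradicting (2).

(b) Since $0\in G(x_0)+D$, equivalent problems have the same set $K$. So the "if" part follows from (a).

Assume (N). By Lemma 1 there is a closed dilating cone $H$ with
$$L\cap-H\subseteq\{0\}.\tag{3}$$

*Step 1.* Define new data on $S$ by
$$F_1(x)=(F(x)+C)\setminus(y_0-H),\quad G_1(x)=G(x)\qquad\text{if }x\in A^\circ,$$
$$F_1(x)=F(x),\quad G_1(x)=G(x)+\operatorname{int}D\qquad\text{if }x\notin A^\circ.$$
Their feasible set is $A^\circ$, and $F_1(A^\circ)$ does not meet $y_0-H$. Their profile mapping satisfies $M_1(x)\subseteq M(x)$.

We claim that $M_1$ and $M$ have the same variational sets at $(x_0,(y_0,z_0))$. Let (1) hold with $\omega_n=(y_n,z_n)\in M(x_n)$, $w_0=(y_0,z_0)$ and $w_i=(u_i,v_i)$. It is enough to replace $\omega_n$, along a subsequence, by a point of $M_1(x_n)$ so that (1) persists with the same $r_n$ and $t_n$. Put $\varepsilon_n=t_n^m/r_n$. We may assume that one of the following cases holds for all $n$.

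(i) $x_n\notin A^\circ$. Replace $z_n$ by $z_n+\varepsilon_nd$.

(ii) $x_n\in A^\circ$ and $y_n\notin y_0-H$. Then $\omega_n\in M_1(x_n)$ already.

(iii) $x_n\in A^\circ$ and $y_n\in y_0-H$. Suppose that $u_j$ is the first nonzero vector among $u_1,\dots,u_m$. Then
$$r_nt_n^{1-j}(y_n-y_0)\to u_j,$$
so $u_j\in L\cap-H$, contrary to (3). Hence all $u_i$ vanish, and $r_n(y_n-y_0)=o(t_n^{m-1})$. Replace $y_n$ by
$$y_n'=y_0+(\|y_n-y_0\|+\varepsilon_n)e.$$
This point lies in $y_n+C$. It is not in $y_0-H$, because $H$ is pointed. Thus $y_n'\in F_1(x_n)$, and still $r_n(y_n'-y_0)=o(t_n^{m-1})$. The claim follows.

*Step 2.* It remains to restore the reference pair. Take $a\in X\setminus\{0\}$ and put $a_k=x_0+a/k$. Define $\theta:X\to X$ by
$$\theta(a_{2k})=a_k,\qquad\theta(a_{2k-1})=x_0,\qquad\theta(x)=x\ \text{ otherwise}.$$
Then $\|\theta(x)-x_0\|\le2\|x-x_0\|$. Moreover, every sequence tending to $x_0$ is the image under $\theta$ of a sequence in $X\setminus\{x_0\}$ tending to $x_0$.

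On $S'=\theta^{-1}(S)$ put
$$F'(x_0)=\{y_0\},\qquad G'(x_0)=G(x_0),$$
$$F'(x)=F_1(\theta(x)),\qquad G'(x)=G_1(\theta(x))\qquad(x\ne x_0).$$
Since $M'(x)\subseteq M(\theta(x))$, each variational set of $M'$ is contained in that of $M$. By the second property of $\theta$, it contains that of $M_1$. Step 1 now shows that (P′) is variationally equivalent to (P).

The only feasible value of (P′) in $y_0-H$ is $y_0$. So (2) holds for (P′). □

**Corollary 1** *Consider any property of $G(x_0)$ and of the variational sets in Definition 3 that is necessary for local Henig-proper efficiency in all problems* (P). *Then* (N) *implies this property. In particular,* (N) *implies that the conclusions of Theorem A and of its analogue of type 2 hold for one dilating cone, all $z_0\in G(x_0)\cap-D$ and all $m$.*

*Proof* The property holds for the problem given by Theorem 1(b), and therefore for (P). □

*Remark 1* Part (a) also follows by applying Theorem 2 of Khanh and Tuan (2008b) to $G+D$, with $z_0=0$ and $m=2$. The new assertion is the converse in (b). It shows that neither higher orders nor curvature terms can strengthen (N) within the class of all set-valued data. The comparison problem may have nonclosed values.

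The implication in Corollary 1 is strict.

*Example 2* Let $X=\mathbb R$, $S=\mathbb R_+$, $C=D=\mathbb R^2_+$ and $(x_0,y_0)=(0,0)$. Put
$$F(x)=\{(-x,x^2)\},\qquad G(x)=\{(-\exp(-1/x),-1)\},$$
with $G(0)=\{z_0\}=\{(0,-1)\}$. As $(-1,0)\in L$, condition (N) fails and the pair is rejected.

The earlier conditions hold at every order and for every $H$. Indeed, $D(z_0)=\mathbb R_+\times\mathbb R$. A violation of Theorem A would therefore give $\exp(-1/x_n)\ge ct_n^m$ for some $c>0$. The second objective gives $x_n^2=O(t_n)$, so this is impossible. A violation of the analogue of type 2 would make the last coordinate of $z_n-z_0$ negative, whereas it is nonnegative for all $z_n\in G(x_n)+D$.

### 3.2 Sufficiency

We use a set-valued form of a classical stability assumption (Evans and Gould 1970).

**(R)** *For every $x\in A$ near $x_0$ and every $y\in F(x)$ there are $x_k\in A^\circ$ and $y_k\in F(x_k)+C$ with $(x_k,y_k)\to(x,y)$.*

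It holds, for instance, if $F$ is lower semicontinuous and $A\subseteq\operatorname{cl}A^\circ$. No rate of approximation is required. Equality constraints may be included in $S$.

The next lemma is a local version of the compactness argument of Henig (1982).

**Lemma 2** *Let $\dim Y<\infty$ and let $C$ be pointed. If a feasible pair $(x_0,y_0)$ is not locally Henig-properly efficient, there are $x_n\in A$ and $y_n\in F(x_n)\setminus\{y_0\}$ such that*
$$x_n\to x_0,\qquad\frac{y_n-y_0}{\|y_n-y_0\|}\to\bar u\in-C\setminus\{0\}.$$

*Proof* The cone $C$ has a compact convex base $B$, and $H_n=\operatorname{cone}(B+n^{-1}B_Y)$ is dilating for large $n$. The failure of (2) for $H_n$ and the ball of radius $1/n$ about $x_0$ gives $x_n$ and $y_n$ with
$$y_n-y_0=-s_n(b_n+v_n/n),\qquad s_n>0,\quad b_n\in B,\quad v_n\in B_Y.$$
Pass to a subsequence along which $b_n$ converges. □

**Theorem 2** *Let $\dim Y<\infty$, let $C$ be pointed, and let $(x_0,y_0)$ be a feasible pair for which* (R) *holds. The following are equivalent:*

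(i) *$(x_0,y_0)$ is locally Henig-properly efficient;*

(ii) *condition* (N) *holds;*

(iii) $\operatorname{cl}K\cap-C\subseteq\{0\}$.

*Proof* Theorem 1(a) gives (i)⇒(ii). The implication (ii)⇒(iii) holds because the open set $-\operatorname{int}H$ contains $-C\setminus\{0\}$.

Suppose that (i) fails, and take $x_n,y_n,\bar u$ from Lemma 2. By (R), for large $n$ there are $x_n'\in A^\circ$ and $y_n'\in F(x_n')+C$ with
$$\|x_n'-x_n\|<1/n,\qquad\|y_n'-y_n\|<\|y_n-y_0\|/n.$$
Then $(y_n'-y_0)/\|y_n-y_0\|\to\bar u$. Hence $\bar u\in L=\operatorname{cl}K$, and (iii) fails. □

*Remark 2* Condition (iii) involves no unknown dilating cone. Theorem 2 also characterizes local $\lambda$-proper efficiency, for $\lambda\in C^*\setminus\{0\}$ and any normed space $Y$. One applies it to $\lambda\circ F$ and the cone $\mathbb R_+$, which inherit (R).

The order two cannot be lowered, even for polynomial data.

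*Example 3* Let $S=X=\mathbb R$, $C=\mathbb R^2_+$, $D=\mathbb R_+$ and $(x_0,y_0)=(0,0)$. Consider the two problems with
$$F(x)=\{(-x,x^2)\},\qquad G^\pm(x)=\{\pm x^3\}.$$
Both satisfy (R). For both,
$$V^1=W^1=\mathbb R\times\mathbb R_+\times\mathbb R_+ .$$
Indeed, in (1) the sequence $r_nx_n^2$ is bounded, so $r_nx_n^3\to0$. The reverse inclusion follows by taking $x_n$ proportional to $t_n$.

For $G^+$ we have $\operatorname{cl}K\subseteq C$, so the pair is properly efficient. For $G^-$ we have $(-1,0)\in\operatorname{cl}K$, so it is not. The sufficient condition in Theorem 3 of Khanh and Tuan (2008b) does not confirm the first case, since $(-1,0,0)\in V^1$.

We next show that the finite dimension of $Y$ is essential. The Josefson–Nissenzweig theorem (Josefson 1975; Nissenzweig 1975) states that the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. We combine it with the perturbation argument of Brøndsted and Rockafellar (1965).

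**Lemma 3** *Let $Y$ be an infinite-dimensional Banach space, and let $C$ admit a dilating cone. There are $f\in Y^*$, positive on $C\setminus\{0\}$, points $h_n\in C\setminus\{0\}$, and a bounded sequence $f_n\in C^*$ such that $f_n(h_n)=0$ and $f_n\to f$ pointwise.*

*Proof* Separating $0$ from the interior of a dilating cone gives $f_0\in Y^*$ positive on $C\setminus\{0\}$. As $C$ is closed and pointed, $C^*$ separates the points of $Y$. So $C^*$ contains linearly independent unit vectors $g_1,g_2,\dots$. Put
$$f=f_0+\sum_k2^{-k}g_k,\qquad B=\{c\in C\mid f(c)=1\},\qquad I=\{\varphi\in Y^*\mid|\varphi|\le1\text{ on }B\}.$$
Writing $2y=(e+y)-(e-y)$ for $y\in B_Y$ shows that $\|\varphi\|\le f(e)$ for $\varphi\in I$.

Factor $Y$ by the kernel of the continuous seminorm $|y|_I=\sup_{\varphi\in I}|\varphi(y)|$. The resulting normed space has dual unit ball $I$, because $|\cdot|_I\le1$ on $B$. It is infinite-dimensional, because $2^{-k}g_k\in I$. The Josefson–Nissenzweig theorem, applied to its completion, gives $\varphi_n\in I$ with $\varphi_n\to0$ pointwise and $\sup_B|\varphi_n|=1$. After changes of sign,
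$$\inf_B(f-\varphi_n)=0.$$

Fix $n$ and put $g=f-\varphi_n$. Choose $b\in B$ with $g(b)<1/n$, and let $\rho=1+\|b\|$. Ekeland's principle (Ekeland 1974) on the complete set $B$ gives $h_n\in B$ such that $g(h_n)<1/n$, $\|h_n-b\|\le\rho$, and $h_n$ minimizes
$$g+(n\rho)^{-1}\|\cdot-h_n\|\quad\text{on }B.$$
By the convex sum rule, $h_n$ minimizes $g+\psi_n$ on $B$ for some $\psi_n\in Y^*$ with $\|\psi_n\|\le(n\rho)^{-1}$. As $\|h_n\|\le2\rho$, the minimum value $\mu_n$ satisfies $|\mu_n|\le3/n$. The functionals
$$f_n=f-\varphi_n+\psi_n-\mu_nf$$
have the required properties. □

**Theorem 3** *Let $Y$ be an infinite-dimensional Banach space, and let $C$ admit a dilating cone. There are a problem* (P) *with $X=\mathbb R$ and a feasible pair that satisfies* (R) *and* (N) *but is not locally Henig-properly efficient.*

*Proof* With the objects of Lemma 3, put $S=\{0\}\cup\{1/n\mid n\ge1\}$ and
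$$F(0)=\{0\},\qquad F(1/n)=\Big\{-\frac{h_n}{n\|h_n\|}\Big\},\qquad G\equiv\{-d\}.$$
Every point of $S$ is strictly feasible, so (R) holds. The pair $(0,0)$ violates (2) for all $U$ and $H$, because $F(1/n)\subseteq-C\setminus\{0\}$.

On the other hand, $f_n\ge0$ on $F(1/n)+C$, and $f\ge0$ on $F(0)+C$. Since $(f_n)$ is bounded and converges pointwise to $f$, we get $f\ge0$ on $L$. Thus (N) holds with $H=\{y\mid f(y)>0\}\cup\{0\}$. □

By Corollary 1, no generally valid necessary condition based on these variational sets rejects this pair.

### 3.3 Perturbed right-hand sides

In this subsection $Y=\mathbb R^p$ with the Euclidean norm, $C$ is pointed and $D\ne Z$. Fix $\zeta\in D^*$ with $\zeta(d)=1$. For $b\in Z$, let $(\mathrm P_b)$ be the problem with $G-b$ in place of $G$. Its variational sets at $(y_0,0)$ are those of $M$ at $(y_0,b)$.

A *$D$-surface* is the boundary of a set $Q$ with $Q+D=Q$ and $\emptyset\ne Q\ne Z$. The function of Gerth and Weidner (1990) shows that it is a Lipschitz hypersurface.

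**Lemma 4** *For such a set $Q$, the function $\phi(z)=\inf\{s\mid z+sd\in Q\}$ is finite and 1-Lipschitz, and*
$$\operatorname{bd}Q=\{z+\phi(z)d\mid z\in\ker\zeta\}.$$
*No two points of $\operatorname{bd}Q$ differ by an element of $\operatorname{int}D$.*

*Proof* If $z+sd\in Q$, then $z'+(s+\|z-z'\|)d\in Q$ for all $z'$. Together with $\emptyset\ne Q\ne Z$, this gives finiteness and the Lipschitz bound.

We have $\{\phi<0\}\subseteq Q\subseteq\{\phi\le0\}$ and $\phi(z+sd)=\phi(z)-s$. Hence $\operatorname{bd}Q=\{\phi=0\}$, which is the stated graph.

Finally, if $v\in\operatorname{int}D$, then $v-\varepsilon d\in D$ for some $\varepsilon>0$. So $\phi(z+v)\le\phi(z)-\varepsilon$. □

**Theorem 4** (a) *Let $X$ be separable and let $S,F,G$ be arbitrary. There is a countable union $E$ of $D$-surfaces such that, for every $b\notin E$, the locally Henig-properly efficient pairs of $(\mathrm P_b)$ are exactly its feasible pairs satisfying* (N).

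(b) *For every countable union $E$ of $D$-surfaces there are data with $X=\mathbb R$ for which this equivalence fails at every $b\in E$.*

*Proof* (a) Let $U$ and $O$ run through countable bases of $X$ and $Y$, and put
$$Q(U,O)=\{z\mid(y,z)\in M(U)\text{ for some }y\in O\}.$$
The boundary of each such set is empty or a $D$-surface. Let $E$ be the union of these boundaries.

Let $b\notin E$, and let $(x,y)\in U\times O$ be a feasible pair of $(\mathrm P_b)$. Then $b$ belongs to $Q(U,O)$, hence to its interior. So $b-\varepsilon d\in Q(U,O)$ for some $\varepsilon>0$. This gives a point $x'\in U$, strictly feasible for $(\mathrm P_b)$, such that $F(x')+C$ meets $O$. Thus (R) holds at all feasible pairs, and Theorem 2 applies.

(b) Let $E=\bigcup_{k\ge1}\Gamma_k$, where each $\Gamma_k$ is a $D$-surface. Let $S$ consist of the points $k$ and $k+1/n$, for $k\ge1$ and $n\ge2$. Put
$$F(k)=\{0\},\qquad F(k+1/n)=\{-e/n\},\qquad G(k)=G(k+1/n)=\Gamma_k.$$
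For $b\in\Gamma_k$, all points of $S$ near $k$ are feasible. So $(k,0)$ is not locally Henig-properly efficient. By Lemma 4 none of these points is strictly feasible. Hence $L=\emptyset$ and (N) holds. □

For a scalar constraint, the exceptional set in Theorem 4(a) is countable.

We now turn to the sets of type 1. For $m\ge2$ and a feasible pair of $(\mathrm P_b)$, consider the following part of the conclusion of Theorem A, taken at $z_0=0$.

**(T$_m$)** *There is a dilating cone $H$ such that, for all $u\in-\operatorname{int}H$,*
$$V^m(M,x_0,(y_0,b),(u,0),(0,0),\dots,(0,0))\cap(Y\times-\operatorname{int}D)=\emptyset .$$

This condition is necessary, by Theorem A applied to $G-b+D$. Let $E_m$ be the set of all $b$ for which some feasible pair of $(\mathrm P_b)$ satisfies (T$_m$) without being locally Henig-properly efficient. We write $\dim_{\mathcal H}$ for Hausdorff dimension.

**Theorem 5** *Let $Z=\mathbb R^q$ and $m\ge2$.*

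(a) *If $X$ is separable and $F$ is locally bounded, then*
$$\dim_{\mathcal H}E_m\le q-1+\min\{1,p/m\}.$$

(b) *If $p\ge2$, then for all cones $C$ and $D$ as above there are data satisfying the assumptions of* (a) *for which equality holds.*

*Proof* (a) Let $b\in E_m$, with pair $(x_0,y_0)$ and cone $H$. Take $x_n,y_n,\bar u$ from Lemma 2, and let $u_n=(y_n-y_0)/\|y_n-y_0\|$. Choose $\eta>0$ with $u:=\bar u+3\eta e\in-\operatorname{int}H$, and put
$$\tau_n=\max\{\|u_n-\bar u\|/\eta,\,1/n\},\qquad t_n=\tau_n\|y_n-y_0\|.$$
Local boundedness gives $t_n\to0^+$. For large $n$,
$$y_0+t_n(\bar u+\eta e)-y_n=\|y_n-y_0\|\big[-(1-\tau_n)\bar u+(\tau_n\eta e+\bar u-u_n)\big]\in C.$$
So every point $a$ of the ball with center $y_0+t_n(\bar u+2\eta e)$ and radius $\eta t_n$ satisfies
$$a\in y_n+C,\qquad y_0+t_nu\in a+C.\tag{4}$$
Let $k_n$ be the least integer with $\sqrt p\,2^{-k_n}\le\eta t_n$. The ball contains a point $a_n\in2^{-k_n}\mathbb Z^p$. Also $k_n\to\infty$, $a_n\to y_0$ and $t_n=O(2^{-k_n})$.

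Fix a countable base of $X$. It contains a neighborhood $U$ of $x_0$ such that
$$(y_0+tu,\,b-t^md)\notin M(U)\quad\text{for all small }t>0.$$
Otherwise $(0,-d)$ would belong to the variational set in (T$_m$).

Put $Q(U,a)=\{z\mid(a,z)\in M(U)\}$. By (4), for large $n$ the set $Q(U,a_n)$ contains $b$ but not $b-t_n^md$. Its boundary is therefore a $D$-surface within distance $t_n^m\|d\|$ of $b$.

Fix $m'\in(0,m)$ and let $\delta_k=2^{-km'}$. For an integer $R$, let $E(U,R)$ consist of the points of $RB_Z$ that, for infinitely many $k$, lie within $\delta_k$ of $\operatorname{bd}Q(U,a)$ for some $a\in2^{-k}\mathbb Z^p\cap RB_Y$. We have shown that the countably many sets $E(U,R)$ cover $E_m$.

For each $k$ there are $O(2^{kp})$ choices of $a$. By Lemma 4, the part of each $\delta_k$-neighborhood lying in $RB_Z$ is covered by $O(\delta_k^{1-q})$ balls of radius $\delta_k$, uniformly in $a$. Now
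$$\sum_k2^{kp}\delta_k^{\,\sigma+1-q}<\infty\qquad\text{for }\sigma>q-1+p/m'.$$
Hence $E(U,R)$ has zero $\sigma$-dimensional Hausdorff measure for such $\sigma$. Let $m'\to m$. Together with the trivial bound $q$, this proves (a).

(b) As $p\ge2$, there is a unit vector $c_0\in\operatorname{bd}C$. Choose $\nu\in C^*$ with $\nu(c_0)=0$ and $\nu(e)=1$. Then $\|\nu\|\le1$. Choose a linear function $\ell$ with $\ell(c)\ge2\|c\|$ on $C$. The cone $H=\{y\mid\ell(y)\ge\|y\|\}$ is dilating. Put $\mu=\max\{m,p\}$.

*Step 1: construction.* A *cell of level $k$* consists of a closed ball in $Y$ of radius $R_k$ and a closed interval of length $\rho_k$. The only cell of level $0$ is $(B_Y,[0,1])$. For $k\ge1$ we choose $s_k\in(0,2^{-k})$ and set
$$N_k=\lfloor s_k^{-p+1/k}\rfloor,\qquad R_k=s_k/k^3,\qquad\rho_k=s_k^{\mu+1/k}.$$
We take $s_k$ so small that $N_k\ge2$, that a ball of radius $R_{k-1}/2$ contains $N_k$ points at mutual distances at least $s_k$, and that
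$$(1+\|e\|)s_k\le\frac{R_{k-1}}2,\qquad\rho_k\le\frac{\rho_{k-1}}{2N_k},\qquad\rho_k\le\frac1k\Big(\frac{s_k}{k^2}\Big)^m.\tag{5}$$

Each cell of level $k-1$ has $N_k$ children. Their centers are such separated points, chosen within $R_{k-1}/2$ of the parent's center. To get their intervals, divide the parent's interval into $N_k$ equal parts and take the middle interval of length $\rho_k$ in each. Match centers with intervals so that the values of $\ell$ at the centers do not increase from left to right.

To a cell of level $k\ge1$, with center $a$ and left endpoint $\alpha$, attach the *marked point*
$$\Big(a-\frac{s_k}kc_0+\frac{s_k}{k^2}e,\ \alpha\Big)\in Y\times\mathbb R.$$
By (5), the cell's ball and the first component of its marked point lie in the parent's ball. Each infinite chain of nested cells shrinks to a point $(y_0,\beta_0)$. The numbers $\beta_0$ form a Cantor set $T$.

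Let $X=Y\times\mathbb R$, and let $S$ consist of all marked points and all limits of chains. Put
$$F(y,\beta)=\{y\},\qquad G(y,\beta)=\{z\mid\zeta(z)\ge\beta\}.$$
A point $(y,\beta)\in S$ is feasible for $(\mathrm P_b)$ exactly when $\beta\le\zeta(b)$.

*Step 2: $\zeta^{-1}(T)\subseteq E_m$.* Fix a chain with limit $x_0=(y_0,\beta_0)$, and let $\zeta(b)=\beta_0$. The marked points $(y^k,\alpha_k)$ of the chain are feasible and tend to $x_0$. Moreover,
$$(k/s_k)(y^k-y_0)\to-c_0\in-C\setminus\{0\}.$$
So $(x_0,y_0)$ is not locally Henig-properly efficient.

We claim that, whenever $x_n=(y_n,\beta_n)\in S$ tends to $x_0$, $\beta_n<\beta_0$ and $y_n'\in(y_n+C)\cap(y_0-H)$, one has
$$\beta_0-\beta_n=o(\|y_n'-y_0\|^m).\tag{6}$$
Note that these assumptions give $y_n\in y_0-H$.

Consider a point $(y,\beta)\in S$ with $\beta<\beta_0$ that is not a marked point of the chain. Its line of cells first leaves the chain at some level $j$. Let $a$ and $a_0$ be the centers of its cell and of the chain's cell at that level. Its interval lies to the left of the chain's interval. Therefore
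$$\ell(a_0-a)\le0,\qquad\|a_0-a\|\ge s_j,\qquad y_0-y=a_0-a+O(s_j/j),$$
with a constant depending only on $e$. For large $j$ this gives $\ell(y_0-y)<\|y_0-y\|$, that is, $y\notin y_0-H$. Also $j\to\infty$ as $\beta\to\beta_0$.

Thus, for large $n$, the point $x_n$ is the marked point of the chain at some level $k=k_n$, and $k_n\to\infty$. Then
$$\|y_n'-y_0\|\ge\nu(y_n'-y_0)\ge\nu(y_n-y_0)\ge\frac{s_k}{k^2}-\frac{s_k}{k^3},\qquad\beta_0-\beta_n\le\rho_k.$$
Now (6) follows from (5).

Suppose that the requirement in (T$_m$) fails for $H$. Then there are $x_n\to x_0$, $t_n\to0^+$ and $(y_n',z_n')\in M(x_n)$ with
$$y_n'=y_0+t_nu+o(t_n),\qquad z_n'=b+t_n^mz+o(t_n^m),$$
where $u\in-\operatorname{int}H$ and $\zeta(z)<0$. For large $n$ we get $y_n'\in y_0-H$ and $\beta_0-\beta_n\ge ct_n^m$ with $c>0$. This contradicts (6). Hence $b\in E_m$.

*Step 3: dimension.* We use the following estimate (Falconer 2003, Example 4.6). Suppose each interval of level $k-1$ contains $N_k\ge2$ intervals of level $k$, separated by gaps of at least $\varepsilon_k$, where $0<\varepsilon_{k+1}<\varepsilon_k$. Then the limit set has dimension at least
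$$\liminf_{k\to\infty}\frac{\log(N_1\cdots N_{k-1})}{-\log(N_k\varepsilon_k)}.$$
By (5) we may take $\varepsilon_k=\rho_{k-1}/(2N_k)$. Hence
$$\dim_{\mathcal H}T\ge\lim_{k\to\infty}\frac{\log N_{k-1}}{-\log(\rho_{k-1}/2)}=\frac p\mu=\min\{1,p/m\}.$$
The set $\zeta^{-1}(T)$ is the image of $T\times\mathbb R^{q-1}$ under a linear isomorphism. So its dimension is at least $q-1+\min\{1,p/m\}$, and (a) gives equality. □

*Remark 3* The other directions allowed in Theorem A do not help for the data of part (b). A violation of order $j\le m$ at $z_0=0$ would give $y_n'\in y_0-H$, $\|y_n'-y_0\|=O(t_n)$ and $\beta_0-\beta_n\ge ct_n^j$, again contradicting (6). Thus, with at least two objectives and one scalar constraint, the conditions of type 1 up to any fixed order can fail to be sufficient on a set of right-hand sides of positive dimension. By Theorem 4, the second-order condition (N) fails to be sufficient for at most countably many right-hand sides.
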